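# Two Loads per Hidden Field, Plus One: How Many Shots Reveal Hidden Physics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learned neural operators adapt to a new physical system from a few load/response pairs, although the system is described by hidden parameter *fields* with infinitely many degrees of freedom. We determine how many pairs are needed. Suppose that the governing law is a real-analytic PDE or system with $d_b$ smooth hidden fields and any finite number of unknown constants. Then almost every draw of $2d_b+1$ smooth Gaussian loads identifies all tasks simultaneously, and $d_b+1$ loads identify a task fixed before the draw. Neither count depends on the dimension, order, type or nonlinearity of the equation. Both are optimal, already for scalar semilinear elliptic equations with a known law. With $2d_b+1$ loads, identification is Hölder stable with every exponent below one, under a priori smoothness bounds. Consequently, for well-posed problems the hidden physics can be placed in a first layer of $(2d_b+2)d_u$ channels that is read directly from the data.

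## 1. Introduction

Few-shot operator learning seeks the solution operator of a new physical system from very few experiments. Zhang et al. [1] model a family of such tasks by
$$\mathcal K_{b}[u](x)=g(x),\qquad x\in\Omega\subset\mathbb R^s, \tag{1}$$
where $g$ is a load, $u$ is the response, and the hidden field $b:\Omega\to\mathbb R^{d_b}$ varies between tasks. Their method, MetaNO, adapts the first layer of a neural operator, and four pairs $(g,u)$ already give errors below 5% on their synthetic benchmark.

Their universality theorem treats laws $F_1[b]F_2[u]=g$ with scalar $F_1$ on a fixed grid. It builds the first layer from the hidden field, and does not say how many pairs determine that layer.

As a motivating example, consider a laboratory that applies the same loads to every specimen. Each specimen has a few unknown material fields, and the constitutive law is known only up to the weights of a neural network. No finite-dimensional model contains all the specimens. On the other hand, each response is itself a field. This suggests comparing the number of loads with the number of fields: *is there a fixed list of loads, of length depending only on $d_b$, whose responses determine the solution operator of every specimen? If so, how short can it be?*

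Our **main contributions** are:

- **An exact count.** For every analytic law, $2d_b+1$ random loads identify all tasks, and $d_b+1$ identify any prescribed task (Theorem 1). Neither number can be lowered for this class of laws (Theorem 3).
- **Almost Lipschitz stability.** A data error $\sigma$ changes the recovered law by $O(\sigma^\gamma)$ for every $\gamma<1$ (Theorem 2). No nondegeneracy condition is placed on the responses.
- **A first layer without training.** The observed responses, used as the bias of the lifting layer, reduce all tasks to one Hölder continuous operator (Corollary 4).

## 2. Background and Related Work

### 2.1. Identification of Finitely Many Parameters

The closest earlier result is due to Sontag [2]: for an analytic system with $r$ real parameters, $2r+1$ generic experiments suffice, and this is sharp. Alberti, Poletti, Sanna and Santacesaria [3] prove that $2r+1$ random measurements suffice for analytic inverse problems on $r$-dimensional model classes. Boullé, Halikias, Otto and Townsend [4] prove a zero-one law for recovering dictionary coefficients from one experiment, and Scholl et al. [5] study when one solution determines its equation. The counts in [2, 3] give no finite bound when the unknown is an arbitrary smooth field.

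### 2.2. Identification of Coefficient Fields

For ordinary differential systems with one unknown function, Busvelle and Gauthier [6] show that a generic system with at least three outputs is identifiable. We fix the system, and only the loads are generic.

For linear PDEs there is a large literature. One positive load determines a scalar diffusivity, under mild regularity assumptions [7]. Bal and Uhlmann [8] recover a scalar second-order elliptic operator, up to gauge, from interior solutions. Their boundary conditions depend on the unknown operator, and they need $s(s+3)/2$ solutions in favorable cases. See [9] for linear elasticity and [10] for evolution equations. Green's functions of elliptic equations can be learned from a number of pairs polylogarithmic in the accuracy [11].

These results use the structure of particular equations, and several allow much rougher coefficients than we do. We know of no earlier bound for general nonlinear laws with hidden fields.

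Our proof counts Taylor coefficients. This idea goes back to Hilbert and Ostrowski [12], and appears in Kolchin's dimension polynomials [13] and in Gromov's work on generic differential operators [14]. The main difficulty is to make the count valid at points where the responses are degenerate, which is what stability requires.

### 2.3. Base Model: Analytic Laws with Hidden Fields

Let $\Omega$ be a bounded Lipschitz domain. Functions in $C^\infty(\overline\Omega)$ are restrictions of smooth functions on $\mathbb R^s$. Loads and responses take values in $\mathbb R^{d_u}$. We write $j^kf(x)=(\partial^\alpha f(x))_{|\alpha|\le k}$. For scalar $f$, this jet has $J_k=\binom{k+s}{s}$ entries.

A *task* is a pair $\eta=(\theta,b)$, where $\theta\in\mathbb R^{d_\theta}$ lists the unknown constants of the law and $b\in C^\infty(\overline\Omega;\mathbb R^{d_b})$. Its operator is
$$\mathcal K^\eta[u](x)=F^\eta(x,j^mu(x)),\qquad F^\eta(x,z):=F(x,\theta,j^mb(x),z).$$

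**Assumption 1.** The $\mathbb R^{d_u}$-valued function $F$ is real-analytic on a product $X\times\Theta\times B\times Z$ of open sets, with $\overline\Omega\subset X$ and $Z$ connected. Tasks satisfy $\theta\in\Theta$ and $j^mb(x)\in B$. Responses satisfy $j^mu(x)\in Z$.

The fields themselves need not be analytic. Different tasks can have the same $F^\eta$, so $F^\eta$ is the object to identify. Together with the boundary conditions, it determines the solution operator $\mathcal G^\eta$ whenever that operator exists.

## 3. Few-Shot Identification of Hidden Fields

### 3.1. A Universal Set of Loads

**Assumption 2.** The loads $g_1,\dots,g_N$ are independent Gaussian fields with paths in $C^\infty(\overline\Omega;\mathbb R^{d_u})$. For all $i$, $k$ and $x\in\overline\Omega$, the covariance of $j^kg_i(x)$ is nonsingular.

For example, one may add arbitrarily small independent fields with squared-exponential covariance to the components of any smooth loads.

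**Theorem 1 (Identification).** *Let Assumptions 1–2 hold.*

*(a) If $N\ge 2d_b+1$, then almost surely the following holds for all tasks $\eta,\eta'$ and all $x\in\Omega$. If smooth functions $u_1,\dots,u_N$ satisfy*
$$\mathcal K^\eta[u_i]=\mathcal K^{\eta'}[u_i]=g_i\quad\text{near }x,\qquad i=1,\dots,N,$$
*then $F^\eta(x,\cdot)=F^{\eta'}(x,\cdot)$ on all of $Z$.*

*(b) If $N\ge d_b+1$ and $\eta$ is fixed, then almost surely the same holds for all $\eta'$ and $x$.*

Intuitively, if two different laws share a response, that response solves one extra PDE. This removes one free function from each of the $N$ experiments. The two unknown tasks restore only $2d_b$ free functions, and constants contribute none. For $N>2d_b$ the loads must therefore satisfy a differential relation, which random loads do not. The proof is in Appendix A.

For stability, fix compact sets $\Theta_0\subset\Theta$, $B_0\subset B$ and $Z_0\subset Z$, and put
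$$\delta(\eta,\eta')=\max_{\overline\Omega\times Z_0}|F^\eta-F^{\eta'}|.$$
Call a task *$(n,M)$-bounded* if $\theta\in\Theta_0$, $j^mb$ takes values in $B_0$, and $\|b\|_{C^n}\le M$. Call a response $(n,M)$-bounded if $j^mu$ takes values in $Z_0$ and $\|u\|_{C^n}\le M$.

**Theorem 2 (Stability).** *Let Assumptions 1–2 hold and $N\ge2d_b+1$. Almost surely, for all $\Theta_0,B_0,Z_0$ and $\gamma\in(0,1)$, there is an integer $n$, and for every $M$ a constant $C$, with the following property. If $\eta,\eta',u_1,\dots,u_N$ are $(n,M)$-bounded and $\mathcal K^\eta[u_i]=g_i$, then*
$$\delta(\eta,\eta')\le C\max_i\|\mathcal K^{\eta'}[u_i]-g_i\|_{L^2}^{\gamma}. \tag{2}$$
*If also $\mathcal K^{\eta'}[u_i']=g_i$ with $(n,M)$-bounded $u_i'$, then*
$$\delta(\eta,\eta')\le C\max_i\|u_i-u_i'\|_{L^2}^{\gamma}. \tag{3}$$

Thus any bounded task that nearly fits the data has nearly the correct law, including at states that no experiment visited. The proof is in Appendix B.

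**Theorem 3 (Optimality).** *Let $\partial\Omega$ be smooth and $d_b\ge1$. Consider*
$$-\Delta u+\epsilon\,\psi(b(x),\tanh u)=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{4}$$
*with $b$ taking values in an open box. For each statement below, one can choose a polynomial $\psi$, a box and $\epsilon>0$ so that (4) is always uniquely solvable and the statement holds.*

*(a) For every list of $2d_b$ smooth loads, two smooth fields have identical responses to these loads but different solution operators.*

*(b) For every list of $d_b$ smooth loads, some smooth field has the same responses as $b\equiv0$ but a different solution operator.*

The proof is in Appendix C. Theorem 1 allows any finite number of unknown constants, while Theorem 3 has none. Learning the law exactly from training tasks therefore does not lower the worst-case number of shots.

### 3.2. A First Layer Read from the Data

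Fix $N=2d_b+1$ loads for which Theorem 2 holds. Consider a family of tasks with solution operators $\mathcal G^\eta$, defined on a set of loads containing $g_1,\dots,g_N$.

**Assumption 3.** For fixed $\Theta_0,B_0,Z_0$ and every $n$, all these tasks and their responses are $(n,M_n)$-bounded for some $M_n$. There is a constant $\Lambda$ such that
$$\|w-w'\|_{L^2}\le\Lambda\|\mathcal K^\eta[w]-\mathcal K^\eta[w']\|_{L^2}$$
for every $\eta$ in the family and any two responses $w,w'$ of tasks in the family.

The inequality holds, for example, for uniformly strongly monotone problems with common Dirichlet conditions. Put $u_i^\eta=\mathcal G^\eta[g_i]$ and define
$$\mathcal P^\eta[g](x)=[\,g(x),u_1^\eta(x),\dots,u_N^\eta(x)\,]\in\mathbb R^{(2d_b+2)d_u}.$$
This is a pointwise affine lifting as in [1], with a fixed weight and with the observations as its bias. Supplying examples as inputs is the idea of in-context operator learning [15].

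**Corollary 4 (Shared solution operator).** *Under Assumptions 1–3, there is one map $\mathcal S$ such that $\mathcal G^\eta=\mathcal S\circ\mathcal P^\eta$ for all tasks in the family. For every $\gamma<1$, it is $\gamma$-Hölder from $L^2$ to $L^2$ on the set of lifted inputs.*

*Proof.* Let $w=\mathcal G^\eta[g]$ and $w'=\mathcal G^{\eta'}[g']$. By Assumption 3 and (3),
$$\|w-w'\|_{L^2}\le\Lambda\|\mathcal K^{\eta'}[w]-g'\|_{L^2}\le\Lambda\|g-g'\|_{L^2}+C\max_i\|u_i^\eta-u_i^{\eta'}\|_{L^2}^\gamma .$$
So $\mathcal S(\mathcal P^\eta[g]):=w$ is well defined. It is Hölder because the loads are bounded. ∎

The lifted inputs are precompact in $L^2$, so universal approximation theorems for neural operators [16] apply to a continuous extension of $\mathcal S$. The approximating network may be wide, but it is shared by all tasks.

## 4. Examples

**Hyperelastic materials.** The law $-\operatorname{div}\partial_{\mathbf F}W(\theta,b(x),I+\nabla u)=g$ satisfies Assumption 1 if $W$ is analytic for $\det\mathbf F>0$. A Neo-Hookean solid with two hidden moduli is identified by five universal loads, in two or three dimensions. Five also suffice if $W$ is an unknown tanh network of any fixed size with two hidden material inputs.

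**Inclusions.** The proof of Theorem 1(a) uses only jets at $x$. It therefore applies to piecewise smooth fields away from their interfaces, even if the interfaces are unknown.

**Dynamic tests.** Let time be one of the coordinates, and suppose that the hidden fields do not depend on it. Then one random time-dependent load suffices, whatever $d_b$ is (Remark A.5).

**The exponent.** Estimate (3) fails for $\gamma=1$. For the Dirichlet problem $-\Delta u+bu=g$ on a smooth domain, take $b=1$ and $b'=1+\nu^{-n}\cos(\nu x_1)$, with $n\ge2$ and $\nu\to\infty$. Then $\delta\asymp\nu^{-n}$, while $\|u-u'\|_{L^2}\le C\|(b-b')u\|_{H^{-1}}=O(\nu^{-n-1})$.

## 5. Conclusion

For analytic laws and smooth data, the worst-case number of shots depends only on the number of hidden fields. It is $d_b+1$ for a prescribed task and $2d_b+1$ for all tasks at once.

The results require distributed loads, as in (1), and full-field observations. They do not cover loading through the boundary alone, which the experiments of [1] use, or nonanalytic laws such as tension-only fibers. The constants $n$ and $C$ depend on the realized loads and are not explicit. Effective bounds and boundary loading are left open.

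## Appendix A. Proof of Theorem 1

We write $\dim S\le t$ if $S$ is contained in countably many smooth images of open subsets of Euclidean spaces of dimension at most $t$. The *order* of a function of $\xi\in\mathbb R^s$ is its order of vanishing at $0$, possibly $\infty$. Put
$$\rho_k=J_k-m(k+1)^{s-1}.$$

### A.1. One equation removes one free function

**Lemma A.1.** *Let $\mathcal Lv=\sum_{|\alpha|\le m}c_\alpha(\xi)\cdot\partial^\alpha v$, with polynomial coefficients $c_\alpha:\mathbb R^s\to\mathbb R^{d_u}$, one of which has order at most $e$. On polynomials of degree at most $k$, the map $v\mapsto j^{k+e}(\mathcal Lv)(0)$ has rank at least $\rho_k$.*

*Proof.* By restricting to a suitable component of $v$, we may assume $d_u=1$. Write $\mathcal L=\sum c_{\alpha\beta}\xi^\beta\partial^\alpha$. Order $\mathbb Z^s$ by the sum of the coordinates, breaking ties lexicographically. Let $\mu$ be the least value of $\beta-\alpha$ with $c_{\alpha\beta}\ne0$. Its coordinate sum is at most $e$, and
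$$\mathcal L\xi^\nu=p(\nu)\xi^{\nu+\mu}+\text{later monomials},\qquad p(\nu)=\sum_{\beta-\alpha=\mu}c_{\alpha\beta}\,\nu^{\underline\alpha}.$$
The falling factorials $\nu^{\underline\alpha}$ are linearly independent, so $p$ is a nonzero polynomial of degree at most $m$. By the Schwartz–Zippel lemma, it has at most $m(k+1)^{s-1}$ zeros in $\{0,\dots,k\}^s$. For the remaining $\nu$ with $|\nu|\le k$, the polynomials $\mathcal L\xi^\nu$ have distinct least monomials, all of degree at most $k+e$. Their $(k+e)$-jets are therefore independent. ∎

For a polynomial $D(\xi,z)$, write $D[v](\xi)=D(\xi,j^mv(\xi))$. Call $v$ an *$(e,k)$-root* of a vector polynomial $D$ if some component $E$ of some derivative $\partial_z^\alpha D$ satisfies:

- $E[v]$ has order greater than $k+e$;
- for some coordinate $z_\iota$, the function $(\partial_{z_\iota}E)[v]$ has order at most $e$.

A *datum of degree $K$* is a tuple $y=(x,(A_i,D_i)_{i=1}^N)$, where $x\in\mathbb R^s$ and $A_i,D_i$ are $\mathbb R^{d_u}$-valued polynomials in $(\xi,z)$ of degree at most $K$. For a set $\mathcal Y$ of such data, define
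$$\operatorname{Bad}_{e,k}(\mathcal Y)=\Big\{\big(x,(j^kA_i[v_i](0))_{i=1}^N\big):\ y\in\mathcal Y,\ \text{each }v_i\text{ is an }(e,k)\text{-root of }D_i\Big\}.$$
Let $\pi_h$ delete from a datum all monomials of degree greater than $h$ in $\xi$. The definition above involves only $\pi_{k+e}y$ and the jets $j^{k+e+m}v_i(0)$.

**Lemma A.2.** *If $\dim\pi_{k+e}\mathcal Y\le t$, then*
$$\dim\operatorname{Bad}_{e,k}(\mathcal Y)\le t+Nd_uJ_{k+e+m}-N\rho_k.$$

*Proof.* We may assume that the truncated data are smoothly parametrized by an open set $Y$ of dimension at most $t$, and that $\deg v_i\le k+e+m$. Fix one of the finitely many choices of the components and derivatives $E_1,\dots,E_N$. Consider
$$\Psi(y,v_1,\dots,v_N)=\big(j^{k+e}E_i[v_i](0)\big)_{i=1}^N .$$
At a tuple of roots with these choices, $\Psi=0$. The differential in $(v_1,\dots,v_N)$ is block diagonal. Its $i$th block is the map of Lemma A.1 with coefficients $(\partial_{z_\iota}E_i)[v_i]$, so the total rank is at least $N\rho_k$.

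Near this tuple, $\Psi^{-1}(0)$ therefore lies in a submanifold of codimension at least $N\rho_k$. Countably many such neighborhoods cover all tuples of roots. Their images under the smooth map defining $\operatorname{Bad}_{e,k}$ give the claim. ∎

### A.2. Choosing a scale

Set $f=2d_b$ in case (a) and $f=d_b$ in case (b), so that $N>f$. Set $c_0=s+2d_\theta+Nd_uJ_m+1$. For fixed $e$, we have $J_{k+e+m}=J_k+O(k^{s-1})$ and $J_k\sim k^s/s!$. Hence, for all large $k$,
$$fJ_{k+e+m}+c_0+Nd_uJ_{k+e+m}-N\rho_k<Nd_uJ_k, \tag{5}$$
since the left side minus the right side is $(f-N)J_k+O(k^{s-1})$.

Starting from $e_0=0$, choose $k_l\ge1$ so that $(e_l,k_l)$ satisfies (5), and put $e_{l+1}=e_l+k_l$. For $q\ge1$, let $K(q)=e_{Nq+1}$. Note that $K(q)\ge q$.

**Lemma A.3.** *Suppose that, for every $i$,*
$$j^{K(q)}D_i[v_i](0)=0,\qquad \max_{|\alpha|\le q}|\partial_z^\alpha D_i(0,j^mv_i(0))|>0.$$
*Then there is one $l\le Nq$ such that every $v_i$ is an $(e_l,k_l)$-root of $D_i$.*

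*Proof.* Let $o_{i,t}$ be the least order among the components of $(\partial_z^\alpha D_i)[v_i]$ with $|\alpha|=t$. The $Nq$ numbers $o_{i,t}$ with $1\le t\le q$ miss one of the $Nq+1$ disjoint intervals $(e_l,e_{l+1}]$, $0\le l\le Nq$. Fix this $l$.

For each $i$, we have $o_{i,0}>e_{l+1}$, while $o_{i,t}=0$ for some $t\le q$. Take the least $t$ with $o_{i,t}\le e_l$. Then $t\ge1$ and $o_{i,t-1}>e_{l+1}=k_l+e_l$. Write a component attaining $o_{i,t}$ as $(\partial_{z_\iota}E)[v_i]$, where $E$ is a component of a $z$-derivative of $D_i$ of order $t-1$. This $E$ satisfies both conditions for a root. ∎

### A.3. Random loads avoid the bad sets

Write $g=(g_1,\dots,g_N)$. The next lemma is a form of Bulinskaya's lemma [17].

**Lemma A.4.** *Let $T=Nd_uJ_k$, and let $S\subset\mathbb R^s\times\mathbb R^T$ satisfy $\dim S\le T-1$. Almost surely, $(x,j^kg(x))\notin S$ for all $x\in\overline\Omega$.*

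*Proof.* We may assume that $S$ is a Lipschitz image of a compact cube of dimension at most $T-1$. Cover $S\cap(\overline\Omega\times\mathbb R^T)$ by $O(\varepsilon^{1-T})$ balls of radius $\varepsilon$, with centers $(x_a,w_a)$ in that set.

If $j^kg$ is $M$-Lipschitz and its graph meets $S$, then $|j^kg(x_a)-w_a|\le(M+1)\varepsilon$ for some $a$. The covariance of $j^kg(x)$ is continuous and nonsingular on $\overline\Omega$, so its densities are uniformly bounded. The probability of this event is thus $O(\varepsilon^{1-T}\varepsilon^T)$. Let $\varepsilon\to0$ and then $M\to\infty$. ∎

*Proof of Theorem 1.* Fix $q$ and let $K=K(q)$. Given $x$, tasks $\eta,\eta'$, points $z_1,\dots,z_N\in Z$ and $\lambda\in\mathbb R$, form the datum in which

- $A_i$ is the Taylor polynomial of degree $K$ of $(\xi,z)\mapsto F^\eta(x+\xi,z)$ at $(0,z_i)$;
- $D_i$ is the corresponding Taylor polynomial of $\lambda(F^\eta-F^{\eta'})$.

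Let $\mathcal Y$ be the set of these data, with $\eta$ held fixed in case (b). The truncation $\pi_h$ of such a datum is a smooth function of
$$x,\quad\theta,\quad\theta',\quad j^{h+m}b(x),\quad j^{h+m}b'(x),\quad z_1,\dots,z_N,\quad\lambda .$$
In case (b), $j^{h+m}b(x)$ is itself a smooth function of $x$. In both cases,
$$\dim\pi_h\mathcal Y\le fJ_{h+m}+c_0. \tag{6}$$
By (5), (6) and Lemmas A.2 and A.4, almost surely
$$(x,j^{k_l}g(x))\notin\operatorname{Bad}_{e_l,k_l}(\mathcal Y)\qquad\text{for all }x\in\overline\Omega,\ l\le Nq. \tag{7}$$
There are countably many $q$, so we may assume (7) for all of them.

Suppose now that $\mathcal K^\eta[u_i]=\mathcal K^{\eta'}[u_i]=g_i$ near $x$, but $F^\eta(x,\cdot)\ne F^{\eta'}(x,\cdot)$. The difference is analytic on the connected set $Z$. Hence there is $q$ such that, at each $z_i=j^mu_i(x)$, it has a nonzero $z$-derivative of order at most $q$.

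Form the datum with $\lambda=1$, and put $v_i(\xi)=u_i(x+\xi)$. By the chain rule,
$$j^KA_i[v_i](0)=j^Kg_i(x),\qquad j^KD_i[v_i](0)=0.$$
Lemma A.3 now contradicts (7). ∎

**Remark A.5.** Fields independent of one coordinate contribute only $O(h^{s-1})$ to (6). Such a term is absorbed in the error term of (5). Only fields depending on all coordinates therefore count toward $d_b$.

## Appendix B. Proof of Theorem 2

We first bound the vanishing order uniformly. This is the Bautin ideal argument for Bernstein inequalities (compare [18]), included for completeness.

**Lemma B.1.** *Let $D(w,z)$ be analytic on a product $W\times Z$ of open sets, with $Z$ connected. For compact $W_0\subset W$ and $Z_0\subset Z$, there are $q\ge1$ and $C_1>0$ such that*
$$\max_{Z_0}|D(w,\cdot)|\le C_1\max_{|\alpha|\le q}|\partial_z^\alpha D(w,z)|\qquad\text{for all }(w,z)\in W_0\times Z_0 .$$

*Proof.* It suffices to treat scalar $D$ and, by compactness, $(w,z)$ near a given point $(w_0,z_0)$. Let $\mathcal O$ be the Noetherian local ring of analytic germs at $w_0$, with maximal ideal $\mathfrak m$. The germs $c_\alpha=\partial_z^\alpha D(\cdot,z_0)$ generate an ideal $I$, and those with $|\alpha|\le q$ suffice for some $q$. Put $c(w)=\max_{|\alpha|\le q}|c_\alpha(w)|$.

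For each $h$, the map $z\mapsto D(\cdot,z)\bmod(I+\mathfrak m^h)$ is analytic with values in a finite-dimensional space. All its derivatives vanish at $z_0$, so it vanishes on $Z$.

Fix $z_1\in Z$, and let $(\mathcal O',\mathfrak m')$ be the local ring of analytic germs at $(w_0,z_1)$. Taylor expansion in $z$ gives $D\in I\mathcal O'+(\mathfrak m')^h$ for every $h$. By Krull's intersection theorem, $D\in I\mathcal O'$. Thus, near $(w_0,z_1)$,
$$D(w,z)=\sum_{|\alpha|\le q}c_\alpha(w)H_\alpha(w,z)$$
with analytic $H_\alpha$.

Covering $Z_0$ by finitely many such neighborhoods gives $\max_{Z_0}|D(w,\cdot)|\le Cc(w)$ for $w$ near $w_0$. Taking $z_1=z_0$ gives
$$|\partial_z^\alpha D(w,z)-c_\alpha(w)|\le C|z-z_0|\,c(w),\qquad|\alpha|\le q .$$
Hence $\max_{|\alpha|\le q}|\partial_z^\alpha D(w,z)|\ge c(w)/2$ near $(w_0,z_0)$. ∎

We use three standard facts about globally subanalytic sets, called *definable* below [19].

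1. They include semialgebraic sets and graphs of analytic functions restricted to compact boxes, and they are closed under first-order definitions.
2. Their usual dimension agrees with that of Appendix A and is unchanged by taking closures.
3. A definable function on $[1,\infty)$ is eventually bounded by a power of its argument.

We also use the Gagliardo–Nirenberg inequality on bounded Lipschitz domains. Given $K$ and $\varepsilon\in(0,1)$, for all large $n$,
$$\|\phi\|_{C^K}\le C\|\phi\|_{L^2}^{1-\varepsilon}\|\phi\|_{C^n}^{\varepsilon}. \tag{8}$$

*Proof of Theorem 2.* Enlarge $\Theta_0,B_0,Z_0$ to finite unions of nondegenerate closed rational boxes inside $\Theta,B,Z$. Choose such a union $X_0$ with $\overline\Omega\subset X_0\subset X$. There are countably many choices, so we may fix one.

Apply Lemma B.1 to $F(x,\theta,\beta,z)-F(x,\theta',\beta',z)$, with $w=(x,\theta,\theta',\beta,\beta')$. This gives $q$ and $C_1$. Let $K=K(q)$.

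**Step 1: closed bad sets.** Define $\mathcal Y$ as in Appendix A, using $x\in X_0$, $\theta,\theta'\in\Theta_0$, $z_i\in Z_0$, and jets of $b,b'$ whose parts of order at most $m$ lie in $B_0$. The higher derivatives and $\lambda$ are unrestricted. They enter polynomially, so $\mathcal Y$ is definable.

Since $\pi_h\overline{\mathcal Y}\subset\overline{\pi_h\mathcal Y}$, the bound (6) also holds for $\overline{\mathcal Y}$. By Lemma A.2 and (5), the closed definable sets
$$S_l=\overline{\operatorname{Bad}_{e_l,k_l}(\overline{\mathcal Y})},\qquad l\le Nq,$$
have dimension less than $Nd_uJ_{k_l}$. By Lemma A.4, the loads almost surely avoid them. Fix such loads.

The graph of $j^Kg$ over $\overline\Omega$ is compact. It is therefore contained in a finite union $U$ of compact boxes whose truncation to $k_l$-jets misses $S_l$, for every $l\le Nq$.

**Step 2: a polynomial lower bound.** For $R\ge1$, let $\mathcal C_R$ consist of the tuples $(y,v_1,\dots,v_N)$, with $y\in\overline{\mathcal Y}$ and $v_i$ polynomials of degree at most $K+m$, such that:

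- all coordinates and coefficients have absolute value at most $R$;
- $(x,(j^KA_i[v_i](0))_i)\in U$;
- $\max_{|\alpha|\le q}|\partial_z^\alpha D_i(0,j^mv_i(0))|\ge1$ for every $i$.

This set is compact. The continuous function $\Phi=\max_i|j^KD_i[v_i](0)|$ has no zero on it, since by Lemma A.3 a zero would give a point of $U$ whose truncation lies in some $S_l$.

Thus $\omega(R)=\min\{1,\inf_{\mathcal C_R}\Phi\}$ is positive, nonincreasing and definable. Fact 3, applied to $1/\omega$, gives $c,p>0$ such that
$$\Phi\ge cR^{-p}\quad\text{on }\mathcal C_R,\qquad R\ge1. \tag{9}$$
Neither $p$ nor $K$ depends on $n$ or $M$.

**Step 3: normalization.** Choose $\varepsilon>0$ with $(1-\varepsilon)^2/(1+p\varepsilon)\ge\gamma$. Then take $n\ge K+m$ large enough for each use of (8) below.

Let $\delta=\delta(\eta,\eta')>0$, and let $x$ be the spatial coordinate of a point where the maximum is attained. Form the datum with $z_i=j^mu_i(x)$ and $\lambda=C_1/\delta$. Let $v_i$ be the Taylor polynomial of $u_i$ at $x$ of degree $K+m$.

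The second condition of Step 2 holds because $\mathcal K^\eta[u_i]=g_i$. The third holds by Lemma B.1. For the first, apply (8) to $F^\eta-F^{\eta'}$ on the product of $\Omega$ with each box of $Z_0$. This bounds its $C^K$ norm by $C\delta^{1-\varepsilon}$, so the coefficients of $D_i$ are $O(\delta^{-\varepsilon})$. All other coordinates are bounded, and so is $\delta$. The tuple therefore lies in $\mathcal C_R$ with $R=C\delta^{-\varepsilon}$.

Put $r_i=g_i-\mathcal K^{\eta'}[u_i]$. By (9), the chain rule and (8),
$$c'\delta^{p\varepsilon}\le\Phi=\frac{C_1}{\delta}\max_i|j^Kr_i(x)|\le\frac C\delta\max_i\|r_i\|_{L^2}^{1-\varepsilon}.$$
Hence
$$\delta\le C\max_i\|r_i\|_{L^2}^{(1-\varepsilon)/(1+p\varepsilon)}.$$
Since the residuals are bounded, this proves (2).

Finally, $F$ is Lipschitz on compact sets. If $\mathcal K^{\eta'}[u_i']=g_i$, then
$$\|r_i\|_{L^2}\le C\|u_i-u_i'\|_{C^m}\le C\|u_i-u_i'\|_{L^2}^{1-\varepsilon},$$
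which proves (3). ∎

## Appendix C. Proof of Theorem 3

Write $r=d_b$ and $b=(t,y_1,\dots,y_{r-1})$. Given a polynomial $\psi$ and a bounded box, take $\epsilon$ small enough that
$$u\mapsto(-\Delta)^{-1}\big(g-\epsilon\psi(b,\tanh u)\big)$$
is a contraction on $L^2(\Omega)$, uniformly over fields with values in the box. Here $(-\Delta)^{-1}$ is the Dirichlet inverse. Then (4) is uniquely solvable. For smooth data, elliptic regularity makes the solution smooth on $\overline\Omega$.

If $\psi(b(x_0),\cdot)\ne\psi(b'(x_0),\cdot)$ at an interior point $x_0$, the solution operators differ. Indeed, choose $u\in C_c^\infty(\Omega)$ so that these polynomials differ at $\tanh u(x_0)$. Then $u$ is the response of $b$ to the load $\mathcal K_b[u]$, but it is not the response of $b'$.

*Proof of (a).* Put $a=3r^2+2$ and
$$\psi(b,w)=t(w^{2r}-a)+t^2w+t^3+\sum_{j=1}^{r-1}y_j\,(w^{2j}+tw^{2j+1}).$$
For $\omega\in[-1,1]^{2r}$, write
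$$\prod_{i=1}^{2r}(w-\omega_i)=w^{2r}+\sum_{j<2r}c_jw^j .$$
Since $|c_0|\le1$ and $|c_1|\le2r$, the number $\tau=\sqrt{4(c_0+a)-3c_1^2}$ is at least $2$. Define smooth maps $\beta(\omega)=(t,y)$ and $\beta'(\omega)=(t',y')$ by
$$t=\frac{c_1+\tau}2,\qquad t'=\frac{c_1-\tau}2,\qquad y_j=c_{2j+1}-t'c_{2j},\qquad y_j'=c_{2j+1}-tc_{2j}.$$
Then $t-t'=\tau$, $t+t'=c_1$ and $t^2+tt'+t'^2=c_0+a$. Also $y_j-y_j'=\tau c_{2j}$ and $ty_j-t'y_j'=\tau c_{2j+1}$. Comparing coefficients gives
$$\psi(\beta(\omega),w)-\psi(\beta'(\omega),w)=\tau\prod_{i=1}^{2r}(w-\omega_i). \tag{10}$$

Choose a bounded open box containing the images of $\beta$ and $\beta'$. Given any smooth loads $g_1,\dots,g_{2r}$, consider the coupled Dirichlet problem
$$-\Delta u_i+\epsilon\,\psi\big(\beta(\tanh u_1,\dots,\tanh u_{2r}),\tanh u_i\big)=g_i,\qquad i=1,\dots,2r.$$
Its nonlinearity is bounded, smooth and globally Lipschitz. After decreasing $\epsilon$, independently of the loads, contraction and elliptic regularity give a smooth solution.

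Put $\omega_i(x)=\tanh u_i(x)$, $b=\beta(\omega)$ and $b'=\beta'(\omega)$. By (10), each $u_i$ solves (4) for both fields. By (10) again, $\psi(b(x),\cdot)\ne\psi(b'(x),\cdot)$ at every $x$, so the solution operators differ. ∎

*Proof of (b).* Take
$$\psi(b,w)=t(w^r-2)+t^2+\sum_{j=1}^{r-1}y_jw^j .$$
For $b\equiv0$, equation (4) is Poisson's equation. Let $u_1,\dots,u_r$ be its responses to the given loads, and write
$$\prod_{i=1}^r(w-\tanh u_i(x))=w^r+\sum_{j<r}c_j(x)w^j .$$
Define $b'$ by $t=c_0+2\in[1,3]$ and $y_j=tc_j$. This smooth field takes values in a bounded box that can be chosen to contain $0$ and to be independent of the loads. Moreover,
$$\psi(b'(x),w)=t(x)\prod_{i=1}^r(w-\tanh u_i(x)).$$
This polynomial is nonzero and vanishes at each $w=\tanh u_i(x)$. Thus $b'$ reproduces all $r$ responses and has a different solution operator. ∎
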